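# A Bound Below 4/3 for Every Half-Integral Point of the 2-Edge Connected Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carr and Ravi proved that, for non-negative costs, a cheapest 2-edge connected spanning multigraph costs at most $\frac43$ times as much as any half-integral solution of the subtour relaxation. They asked whether this factor can be lowered. We lower it to $\frac43-\frac1{1000}$. The bound holds for every half-integral solution, optimal for the relaxation or not, and edges of value $\frac12$ are never doubled. It follows from a statement about graphs: in a 4-regular 4-edge connected multigraph, the vector with all entries $\frac23-\frac1{2000}$ is a convex combination of 2-edge connected spanning subgraphs. The proof shows existence; we do not give a polynomial-time algorithm.

## 1 Introduction

A network survives the loss of any one link exactly when it is 2-edge connected. We study how far the cheapest such network can be from a half-integral solution of the standard linear relaxation.

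### 1.1 Formulation

Let $K_n=(V,E)$, $n\ge3$, have edge costs $c\ge0$. The *2-Edge Connected Subgraph Problem* asks for a cheapest 2-edge connected multigraph on $V$. Write $\delta(S)$ for the set of edges with exactly one end in $S$. A *subtour solution* is a vector $x\ge0$ with

$$x(\delta(v))=2\quad(v\in V),\qquad x(\delta(S))\ge2\quad(\emptyset\ne S\subsetneq V).$$

It is *half-integral* if $2x$ is integral. Taking $2x_e$ copies of each edge $e$ then gives a 4-regular 4-edge connected multigraph.

All our graphs are loopless and may have parallel edges. A *subgraph* uses each edge at most once.

### 1.2 Our result and its significance

**Theorem 1.** *For every half-integral subtour solution $x$ and all costs $c\ge0$, some 2-edge connected spanning multigraph has cost at most $(\frac43-\frac1{1000})\,c\cdot x$ and uses each edge $e$ at most $2x_e$ times.*

This follows by applying the next theorem to the multigraph $2x$ and taking the cheapest subgraph in the combination.

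**Theorem 2.** *Let $G$ be a 4-regular 4-edge connected multigraph on at least three vertices. Then $(\frac23-\frac1{2000})\chi^{E(G)}$ is a convex combination of incidence vectors of 2-edge connected spanning subgraphs of $G$.*

Carr and Ravi [4] proved these statements with $\frac43$ and $\frac23$. Our numerical gain is small, but it is obtained in the full setting of their theorem. We do not assume that $x$ minimizes $c$ over all subtour solutions, and we do not use extra copies of the edges of $2x$. We make no claim about the best factor available when optimality is assumed or extra copies are allowed.

### 1.3 Related work

For arbitrary subtour solutions, Wolsey's analysis [11] gives the factor $\frac32$, which Karlin, Klein and Oveis Gharan [9] lowered very slightly. Alexander, Boyd and Elliott-Magwood [1] conjecture that the right factor is $\frac65$. Half-integral examples show that it cannot be smaller.

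For general half-integral solutions, the best published factor we know of is the $\frac43$ of [4]. Boyd et al. [2] simplified its proof and made it algorithmic. Smaller factors are known for subclasses: $\frac65$ for half-triangle points (Boyd and Legault [3]) and $\frac97$ for half-square points (Haddadan and Newman [5]). For 3-edge connected cubic graphs, the analogue of Theorem 2 holds with $\frac45$ [3] and with $\frac79$ (Legault [10]). We sharpen this to $\frac{10}{13}$ on the way.

We borrow several ideas. Induction by splitting off next to a forbidden edge, and gluing over tight cuts, come from [4]. The reduction for cubic graphs comes from [3, 10]. Our division into prime graphs and doubled triangles parallels the degree cuts and cycle cuts of [8]. Distributions on boundary patterns are passed across cuts in [6, 7].

## 2 Motivation

### 2.1 A strategy for going below 2/3

A *4-graph* is a 4-regular 4-edge connected graph on at least three vertices. Its cuts are even, and it has no three parallel edges. A set $S$, and its cut, are *tight* if $|\delta(S)|=4$. A cut is *non-trivial* if both shores have at least two vertices.

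The only 4-graph on three vertices is the doubled triangle $D$. A larger 4-graph is *prime* if it has no non-trivial tight cut. Prime graphs are simple.

We want a random 2-edge connected spanning subgraph that omits each edge with probability above $\frac13$. One induction will build two random objects.

* The first is a 2-edge connected subgraph $K$. It omits every edge with probability at least $\frac13$, and does better on edges that are settled inside a doubled triangle.
* The second is a set $M$ such that $G-M$ is 3-edge connected. An edge settled inside a prime graph typically lies in $M$ with probability close to $\frac16$. A further $\frac3{13}$ of $G-M$ can then be omitted, and $\frac16+\frac56\cdot\frac3{13}>\frac13$.

A suitable mixture gains on every edge.

### 2.2 States and gluing

A *pairing* at a vertex of a 4-graph divides its four edges into two pairs. A *state* at the vertex is a non-empty set of its edges, partitioned into classes of size at least two. The state *shows* a pairing if one of its classes is a pair of that pairing.

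If $w$ is a vertex of a 2-edge connected graph $L$, its state in $L$ consists of its edges in $L$, classified by the components of $L-w$. Adding edges only enlarges or merges existing classes, which gives the following rule.

**Monotonicity.** Suppose a 2-edge connected graph $L'$ contains a subdivision of $L$. Then a pairing shown by $w$ in $L'$ is also shown in $L$.

Let $K$ be a graph on a tight set $T$, and let $\Sigma$ be a state on the edges of $\delta(T)$. We form $K^\Sigma$ by adding one new vertex for each class of $\Sigma$, joined to $T$ by the edges of that class.

A graph is *nearly 3-edge connected at $v$* if $v$ has degree at least two and every cut other than $\delta(v)$ has at least three edges.

**Lemma 1.**

*(a) Let $L$ be 2-edge connected, with a vertex $t$ in state $\Sigma$. Let $K$ be connected and $K^\Sigma$ be 2-edge connected. Replacing $t$ by $K$ gives a 2-edge connected graph in which each vertex has the state it had in $L$ or in $K^\Sigma$.*

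*(b) Let $H$ have at least three vertices, among them a vertex $t$ of degree at most four. Suppose $H$ is 3-edge connected, or nearly so at some $v\ne t$. Replace $t$ by a 2-edge connected graph on a set $T$, in such a way that contracting the complement of $T$ gives a 3-edge connected graph. Then the new graph is 3-edge connected, or nearly so at $v$, respectively.*

*Proof.* (a) Contracting a connected subgraph does not change whether an edge outside it is a bridge. Nor does it change the state of a vertex outside it. Apply this once to $K$, and once to the components of $L-t$.

(b) Only cuts that divide both $T$ and its complement need attention. Such a cut has at least two edges inside $T$, and one of the two parts of $T$ meets at most two edges of $\delta(T)$. Moving that part to the other shore does not enlarge the cut, and produces a cut of $H$.

This finishes the proof unless the cut produced is $\delta(v)$ and $v$ has degree two. In that case $v$ has an edge not going to $t$, since otherwise $|\delta_H(\{v,t\})|\le2$. This edge is a third edge of the original cut. ∎

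**Lemma 2.** *Let $H$ be nearly 3-edge connected at $u$. Subdivide an edge not incident to $u$ by a new vertex $v$. If $H$ is 3-edge connected, the result is nearly 3-edge connected at $v$. In any case, adding an edge $uv$ makes it 3-edge connected.*

*Proof.* After the subdivision, only $\delta(v)$ and possibly $\delta(u)$ have fewer than three edges. Each has at least two, and $uv$ crosses both. ∎

### 2.3 Three-edge connected graphs

An omission probability can always be lowered by putting the edge back at random. We call this *padding*.

**Theorem 3.** *A 3-edge connected graph on at least three vertices with maximum degree at most four has a random 2-edge connected spanning subgraph that omits each edge with probability at least $\frac3{13}$.*

*Proof.* By Lemma 1(b), we may replace each vertex of degree four by a 4-cycle and contract these cycles afterwards. So consider cubic graphs.

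We prove a stronger claim by induction. Given a vertex $t$ with edges $d,x,x'$, we can omit these with probabilities at least $\frac1{13},\frac5{13},\frac5{13}$, and every other edge with probability at least $\frac3{13}$. Averaging over two choices of $d$ then gives:

$(*)$ any one edge can be omitted with probability $\frac5{13}$, and all others with probability $\frac3{13}$.

On two vertices the claim is clear. For $K_4$, omit the perfect matching containing $d$ with probability $\frac3{13}$, and each other perfect matching with probability $\frac5{13}$.

Suppose there is a non-trivial 3-edge cut. Its edges form a matching, so at most one is incident to $t$. Contract each shore in turn. Apply the claim to the graph that retains $t$, and $(*)$ to the other graph. Pad until each cut edge has exactly its required probability on both sides. At most one cut edge is ever omitted, so the two subgraphs can be coupled to agree on the cut. A vertex of degree at most three is not a cut vertex of a 2-edge connected graph, so Lemma 1(a) glues them.

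Otherwise the graph is simple and has no triangle. Let $x=tu$ and $x'=tu'$. Delete $x$ and suppress its ends. This merges $d$ and $x'$ into an edge $d^*$, and the other two edges at $u$ into an edge $f$. The new graph is 3-edge connected, since a smaller cut would extend to a non-trivial 3-edge cut containing $x$.

Apply the claim at $u'$ with $d^*$ in the role of $d$. Pad so that $d^*$ and $f$ are omitted with probabilities exactly $\frac1{13}$ and $\frac2{13}$. Lift the subgraph as follows:

* if $d^*$ is omitted, omit $d$;
* if $f$ is omitted, omit a uniformly random one of its two halves;
* if neither is omitted, omit $x$.

Keep the rest of these five edges. The result arises by subdividing edges and adding at most one ear, so it is 2-edge connected.

Average this construction with the one that deletes $x'$. Each of $x,x'$ is omitted with probability at least $\frac12\cdot\frac{10}{13}$. Each other edge at $u$ or $u'$ is omitted with probability at least $\frac12(\frac1{13}+\frac5{13})$. The remaining edges inherit their bounds. ∎

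## 3 The Proof of Theorem 1

Fix the constants

$$\varepsilon=\tfrac1{360},\qquad q=\tfrac13+\varepsilon,\qquad \pi=\tfrac13-2\varepsilon=1-2q,\qquad \rho=0.165,\qquad \mu=\varepsilon/\rho .$$

For a random subgraph $K$ and a random edge set $M$, put

$$a(g)=\Pr[g\notin K],\qquad m(g)=\Pr[g\in M],\qquad \operatorname{val}(g)=a(g)+\mu\,m(g).$$

No joint distribution of $K$ and $M$ is needed. We always have $m(g)\le\rho$, so $\operatorname{val}(g)\ge q$ implies $a(g)\ge\frac13$. Such an edge can be padded to $a(g)\le q$ while keeping $\operatorname{val}(g)\ge q$.

In a *marked* 4-graph, each vertex has one distinguished pairing, its *mark*. A random state is *balanced* if it shows the mark with probability at most $\pi$, and each other pairing with probability at most $\frac9{20}$. By monotonicity, padding preserves balance.

Let $T$ be tight with $|T|\ge2$. If $T$ is the disjoint union of two tight sets, each of them meets two edges of $\delta(T)$, and this defines a pairing of $\delta(T)$. A pairing *fits* $T$ if it arises in this way. If $T$ has no such partition, every pairing fits.

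We prove two statements together. The first fills in a tight set when its boundary has already been decided.

**Statement 1.** *Let $G$ be a marked 4-graph, $o$ a vertex, and $S=V(G)-o$. Suppose the mark of $o$ fits $S$. Let $\Sigma$ be a balanced random state at $o$. For $i\in\delta(o)$, suppose that the numbers $a_i=\Pr[i\notin\Sigma]$ lie in $[2\rho,\frac25]$ and that at most two exceed $q$. Let $m_i\in[0,\rho]$ be given.*

*Then there are a random spanning subgraph $K$ of $G[S]$, jointly distributed with $\Sigma$, and a random set $M\subseteq E(G)$ such that:*

* *(A1) $K$ is connected, $K^\Sigma$ is 2-edge connected, and each vertex of $S$ has a balanced state in $K^\Sigma$.*
* *(A2) $G-M$ is 3-edge connected, $G[S]-M$ is 2-edge connected, and $m(i)=m_i$ for $i\in\delta(o)$.*
* *(A3) Each edge $g$ of $G[S]$ has $m(g)\le\rho$ and $\operatorname{val}(g)\ge q$.*

The second statement has a forbidden edge $e=rv$, as in [4], but it sometimes leaves $v$ unfinished. A spanning subgraph $K$ of $G-e$ is *closed* if it is 2-edge connected. It is *open* if $v$ has degree one and $K-v$ is 2-edge connected. Its *core* is $K$ in the first case and $K-v$ in the second. For an edge $x\ne e$ at $v$, let

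$$\varphi(x)=\Pr[K\text{ closed},\ x\notin K]+\Pr[K\text{ open},\ x\in K].$$

The *mate* of $e$ is the edge paired with it by the mark of $v$. Call $e$ *loose* if it lies in no non-trivial tight cut.

**Statement 2.** *Let $e=rv$ be a loose edge of a marked 4-graph $G$. If $G=D$, assume that the mark of the third vertex does not pair parallel edges. For each of the three modes below, there are a random closed or open $K$ and a random set $M\subseteq E(G)-e$ such that:*

* *(B1) Each vertex other than $r,v$ has a balanced state in the core.*
* *(B2) $G-e-M$ is nearly 3-edge connected at $v$, and $m(g)\le\rho$ for all $g$.*
* *(B3) Edges incident to neither $r$ nor $v$ have $\operatorname{val}\ge q$. Edges of $G-e$ at $r$ have $a\ge\frac13$. Each edge of $G-e$ at $v$ is missing from the core with probability at most $\frac25$.*
* *(B4) The row of this table for the chosen mode holds.*

| mode | $\Pr[K\text{ open}]$ | edges at $v$ but not at $r$ | bound on $\varphi$ |
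|---|---|---|---|
| plain | $0$ | $a\ge2\rho$, $\operatorname{val}\ge\frac13$ | $\frac13$ |
| steady | exactly $2\varepsilon$ | $\operatorname{val}\ge q$ | $\pi$ for the mate of $e$, otherwise $\frac9{20}$ |
| anchored | at most $\frac1{10}$ | $\operatorname{val}\ge q+11\varepsilon$ | none |

The core misses at most one of the three edges of $G-e$ at $r$. By (B3), it therefore misses each with probability exactly $\frac13$, and $r$ shows each pairing with probability $\frac13$.

Three short lemmas drive the induction.

**Lemma 3.** *Let $v$ be a vertex of a prime graph $G$, with neighbors $r,u,y,z$. Let $G'=G-v+e'+f$, where $e'=ru$ and $f=yz$ are new edges. Then $G'$ is a 4-graph on at least four vertices, and $e'$ is loose in it.*

*Proof.* A cut of $G'$ separating $\{r,u\}$ from $\{y,z\}$ has two edges fewer than a non-trivial cut of $G$. So it has at least four edges, and it does not contain $e'$. Every other cut of $G'$ has the size of a cut of $G$ obtained by adding $v$ to one shore. That size is at least four, and at least six if the cut of $G'$ is non-trivial. ∎

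The vertices of $G'$ keep their marks, with each new edge standing for the edge it replaces.

**Lemma 4.** *Let $e=rv$ be loose in a marked 4-graph $G$. Let $T$ be a tight set with $|T|\ge2$ that avoids $r$ and $v$. The contracted vertex of $G/T$ can be given a mark that fits $T$ so that $(G/T,e)$ meets the assumptions of Statement 2.*

*Proof.* Clearly $e$ stays loose. Suppose $G/T=D$ and a partition of $T$ into tight sets defines the pairing into parallel edges. Then one part $A$ has two edges to $v$. So $\delta(A\cup\{v\})$ is a non-trivial tight cut containing $e$, a contradiction. If $T$ has no such partition, choose any other pairing. ∎

**Lemma 5.** *Assume Statement 1 for graphs smaller than $G$. Let $T$ be tight with $|T|\ge2$. For Statement 1 suppose $T\subsetneq S$, and for Statement 2 suppose $r,v\notin T$. Give the contracted vertex $t$ of $G/T$ a mark that fits $T$. If the conclusion of the statement holds for $G/T$, then it holds for $G$.*

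*Proof.* Let $L$ be $K^\Sigma$ or the core, respectively, in the solution for $G/T$. At most two edges at $t$ go to $o$, or to $v$, respectively. Each is missing from $L$ with probability in $[2\rho,\frac25]$. After padding, every other edge at $t$ is missing with probability in $[\frac13,q]$. The state of $t$ in $L$ is balanced.

Statement 1 therefore applies to the graph obtained by contracting the complement of $T$, with this state and with the probabilities $m(i)$, $i\in\delta(t)$. Sample its subgraph conditionally on the state of $t$, and insert it by Lemma 1(a).

Each of the two sets $M$ contains at most one edge of $\delta(T)$, with the same probabilities. Couple them to agree on $\delta(T)$, and take their union. Lemma 1(b) gives the required 3-edge connectivity. In Statement 1, $G[S]-M$ stays 2-edge connected because a vertex is replaced by a 2-edge connected graph. All probability bounds are inherited. ∎

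**Theorem 4.** *Statements 1 and 2 hold.*

*Proof.* We use induction on the number of vertices.

In Statement 2, a non-trivial tight cut has a shore avoiding $r$ and $v$. So Lemmas 4 and 5 let us assume that $G$ is $D$ or prime.

In Statement 1, suppose the mark of $o$ comes from a partition of $S$ into two tight sets. Contracting a part preserves the assumptions, so Lemma 5 reduces us to $D$. If $S$ has no such partition, contracting a tight proper subset of $S$ does not create one, and Lemma 5 reduces us to a prime graph.

Four cases remain.

### Case 1: Statement 2 for the doubled triangle

Let $t$ be the third vertex and $g$ the edge parallel to $e$. Let $r_1,r_2$ join $r$ to $t$, and let $v_1,v_2$ join $v$ to $t$. Take $M=\{v_1\}$ and $M=\{v_2\}$ with probability $\rho$ each, and $M=\emptyset$ otherwise. This gives (B2).

Put $\eta=0,\ 2\varepsilon,\ \frac1{15}$ in the plain, steady and anchored modes. Choose $K$ as follows.

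* With probability $\eta$, take an open subgraph $\{r_1,r_2,v_j\}$.
* With probability $\frac13-\eta$, take $\{r_1,r_2,v_1,v_2\}$.
* Otherwise take a triangle $\{g,r_i,v_j\}$. The two triangles in which $t$ shows its mark get probability $\frac2{15}$ each. The other two get $\frac15$ each.

The vertex $t$ shows its mark with probability $\frac4{15}$, and the other pairings with probabilities $\frac13$ and $\frac25$. Each of $g,r_1,r_2$ has $a=\frac13$. Each $v_j$ is missing from the core with probability $\frac13+\eta\le\frac25$. This proves (B1), (B3) and the plain mode.

In the anchored mode, choose $j$ uniformly in the open subgraph. Then $\operatorname{val}(v_j)=q+\frac1{30}=q+12\varepsilon$.

In the steady mode, number the edges so that $v_2$ is not the mate of $e$, and use $j=2$ in the open subgraph. Then

$$\varphi(g)=\pi,\qquad \varphi(v_1)=a(v_2)=\tfrac13,\qquad \varphi(v_2)=a(v_1)=\tfrac13+2\varepsilon .$$

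If $v_1$ is the mate, add it to triangles that miss it, on an event of probability $2\varepsilon$. This lowers $\varphi(v_1)$ to $\pi$ and $a(v_1)$ to $\frac13$. Now (B4) holds.

### Case 2: Statement 2 for a prime graph

Each of the three edges $x\ne e$ at $v$ gets a weight $w_x$ and a number $\eta_x$:

* plain: $w_x=\frac13$ and $\eta_x=0$;
* steady: $(1-2\varepsilon)w_x=\pi$ and $\eta_x=0$ for the mate of $e$, while $(1-2\varepsilon)w_x=\frac13$ and $\eta_x=\varepsilon$ for the other two edges;
* anchored: $w_x=\frac13$ and $\eta_x=\frac1{30}$.

The weights sum to one. Put $\eta=\sum_x\eta_x$.

Choose $x=vu$ with probability $w_x$. Form $G'$, $e'=ru$ and $f$ as in Lemma 3. Let $K',M'$ be given by Statement 2 for $(G',e')$ in the steady mode, with $u$ in the role of $v$.

*The subgraph $K$.* The edge $f$ meets neither $r$ nor $u$. So $K'$ is closed and misses $f$ with probability at least $\frac13-2\varepsilon\ge\eta_x/w_x$. On a part of this event of probability $\eta_x/w_x$, let $K=K'+x$. This subgraph is open.

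In all other outcomes, add $f$ to $K'$ if it is missing and subdivide it by $v$. If $K'$ is open, also add $x$, which completes an ear through $u$. The resulting $K$ is closed.

The core of $K$ contains a subdivision of the core of $K'$, so vertices other than $r,v,u$ stay balanced. The vertex $u$ can show the pairing that joins $x$ to an edge $x'$ only if $K'$ is closed and misses $x'$, or is open and contains $x'$. The steady bounds on $\varphi$ for $K'$ thus make $u$ balanced. This proves (B1).

*The set $M$.* Remove $f$ from $M'$. With probability at least $1-3\rho$, the vertex $u$ has degree three in $G'-e'-M'$. Since $w_x(1-3\rho)\ge\pi(1-3\rho)>\rho$, we can put $M=M'+x$ on a part of this event of probability $\rho/w_x$. Elsewhere put $M=M'$. Lemma 2 gives (B2), and $m(x)=\rho$ for each of the three edges $x$.

*The edges.* Edges not at $v$ inherit (B3) from (B3) and (B4) for $G'$. Averaging over the choice of $x$, the subgraph $K$ is open with probability $\eta$, and

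$$\varphi(x)=(1-2\varepsilon)w_x,\qquad a(x)=\varphi(x)+\eta-2\eta_x .$$

In the three modes, $a(x)$ equals $\frac13-\frac23\varepsilon$, $\frac13$ and $\frac13+\frac{34}3\varepsilon$, and $\operatorname{val}(x)=a(x)+\varepsilon$. The edge $x$ is missing from the core with probability $a(x)+\eta_x\le\frac25$. This proves (B3) and (B4).

### Case 3: Statement 1 for the doubled triangle

Let $S=\{A,B\}$, with edges $g,g'$ between $A$ and $B$. Let edges $1,2$ join $o$ to $A$, and $3,4$ join $o$ to $B$. The mark of $o$ is $12|34$. Take $M=\{i\}$ with probability $m_i$, and $M=\emptyset$ otherwise. This gives (A2).

Choose an event $\mathcal E$ of probability exactly $2q=1-\pi$ on which $\Sigma$ does not show $12|34$. Outside $\mathcal E$, let $K$ contain both $g$ and $g'$. On $\mathcal E$, it will contain exactly one. Whenever $\Sigma$ does not show $12|34$, each class meets both $A$ and $B$. So $K^\Sigma$ is always 2-edge connected.

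The vertex $A$ shows $12|gg'$ only when $\Sigma$ shows $12|34$, which has probability at most $\pi$. It shows another pairing only on $\mathcal E$, when exactly one of $1,2$ is present. Let $\sigma_A$ be one of these two other pairings, equal to the mark of $A$ if possible.

On $\mathcal E$, put $\alpha=1$ if choosing $g$ makes $A$ show $\sigma_A$. Put $\alpha=-1$ if choosing $g'$ does, and $\alpha=0$ otherwise. Define $\beta$ in the same way for $B$.

Each non-zero value of $\alpha$ or $\beta$ means that a particular edge is missing from $\Sigma$. The event $\alpha\beta=-1$ means that $\Sigma$ shows a particular pairing. As $\Pr[\mathcal E]\ge\frac23$, conditionally on $\mathcal E$ we have

$$\Pr[\alpha=s],\ \Pr[\beta=s]\le\tfrac35\quad(s=\pm1),\qquad \Pr[\alpha\beta=-1]\le\tfrac{27}{40}. \tag{1}$$

All expectations in this case are conditional on $\mathcal E$. Choose $g$ with probability $(1+z)/2$, and $g'$ otherwise, where

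$$z=-\tfrac16\bigl(\alpha+\beta-\mathbb E(\alpha+\beta)\bigr).$$

We have $|z|\le1$ and $\mathbb Ez=0$. So $a(g)=a(g')=q$, proving (A3).

Put $\theta=\mathbb E|\alpha|$ and $C=\operatorname{Cov}(\alpha,\alpha+\beta)\le2$. Unconditionally, $A$ shows $\sigma_A$ with probability $q(\theta-C/6)$. It shows the remaining pairing with probability $q(\theta+C/6)\le\frac43q<\frac9{20}$.

By (1), $|\mathbb E\alpha|\le\frac65-\theta$ and $|\mathbb E\beta|\le\frac35$. Hence

$$\theta-\frac C6\le\theta-\frac16\Bigl(\theta-\frac{27}{40}-\bigl(\tfrac65-\theta\bigr)\bigl(\tfrac95-\theta\bigr)\Bigr).$$

The right side increases on $[0,1]$ and equals $0.9725$ at $\theta=1$. Since $0.9725\,q<\pi$, the vertex $A$ is balanced. The same argument applies to $B$, proving (A1).

### Case 4: Statement 1 for a prime graph

Number the edges at $o$ from 1 to 4. Their other ends $t_1,\dots,t_4$ are distinct. We will split off $o$ in a way that depends on $\Sigma$, and apply Statement 2. Edges at the ends of the forbidden edge may lose $\varepsilon$, and the anchored mode will repay this loss.

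*Choosing the splitting.* We select two edges $h,k$ at $o$.

* If $\Sigma$ has two edges, let $h,k$ be the missing edges, and use the plain mode.
* If $\Sigma$ has three edges, let $k$ be the missing edge, choose $h\in\Sigma$, and use the anchored mode.
* If $\Sigma$ has four edges, take the pairing it shows, or a fixed pairing if it shows none. Choose $h\in\Sigma$, let $k$ be paired with $h$, and use the anchored mode.

In each situation the other two edges lie in one class of $\Sigma$.

To specify the choice of $h\in\Sigma$, let $p_0$ be the probability that no edge is missing. Let $p_i$ be the probability that only $i$ is missing, and put $p=p_1+\dots+p_4$. Then

$$2-p-2p_0=\sum_i a_i\le\tfrac45+2q<\tfrac{59}{40}.$$

Together with $p_i\le\frac25$, this gives

$$p+2p_0\ge\tfrac12,\qquad p-p_i+2p_0\ge\tfrac18. \tag{2}$$

First choose $h$ uniformly from $\Sigma$. The event that the mode is anchored and $h=i$ then has probability $b_i=(p-p_i)/3+p_0/4$. By (2), $b_i+b_j\ge p/3+p_0/2\ge\frac18$ for $i\ne j$.

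Suppose some $b_i$ equals $\frac1{16}-\Delta$ with $\Delta>0$. Then every other $b_j$ is at least $\frac1{16}+\Delta$. Also, $i$ is an eligible choice with probability $p-p_i+p_0\ge\frac1{16}$. So we can change $h$ to $i$ on an event of probability $\Delta$. If there is no such $i$, put $\Delta=0$. We now have

$$\Pr[\text{anchored},\ h=i]\ge\tfrac1{16}\ \text{ for all }i,\qquad \Delta\le\max\{0,\tfrac1{16}-\tfrac{p_0}4\}. \tag{3}$$

*The smaller instance.* Form $G'=G-o+e'+f$, where $e'=t_kt_h$ and $f$ joins the other two neighbors $t_i,t_j$. By Lemma 3, Statement 2 applies with $r=t_k$ and $v=t_h$. If $t_i$ and $t_j$ are not adjacent in $G$, let $K',M'$ be its output in the chosen mode. Add $f$ to $K'$ and remove $f$ from $M'$.

If $G$ has an edge $g=t_it_j$, we obtain $K',M'$ differently. The set $T=\{t_i,t_j\}$ is tight in $G'$. Apply Statement 2 to $G'/T$, using Lemma 4. Pad so that each edge of $\delta(T)$ is missing from the core with probability at most $\frac25$. Then expand $T$, always keeping $f$. Keep $g$ if the contracted vertex shows its mark in the core, and otherwise omit $g$ independently with probability $\frac34$. Put neither edge in $M'$.

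As in Case 3, the core remains 2-edge connected, and each of $t_i,t_j$ shows the pairing containing $\{f,g\}$ with probability at most $\pi$. It shows each other pairing with probability at most $\frac34\cdot\frac25<\pi$. Lemma 1(b) preserves (B2). Moreover,

$$a(g)\ge\tfrac34(1-\pi)>q+11\varepsilon. \tag{4}$$

In either construction, $f\in K'$ and $f\notin M'$. All conclusions of Statement 2 hold for $G'$, except the bound on $\operatorname{val}(f)$.

*Proof of (A1).* Put $K=K'-f$. It is connected, since $f$ lies in the 2-edge connected core of $K'$. The graph $K^\Sigma$ contains that core with $f$ subdivided, and its remaining edges form ears. In particular, if $K'$ is open then $h\in\Sigma$, and $h$ continues the pendant edge at $t_h$ to an ear. So $K^\Sigma$ is 2-edge connected.

Condition on $h$, $k$ and the mode. By monotonicity, vertices other than $t_h,t_k$ are balanced. The vertex $t_k$ shows each pairing with probability at most $\frac13$, and so does $t_h$ in the plain mode. In the anchored mode, $t_h$ has a class of size at least three whenever $K'$ is closed. It therefore shows a pairing with probability at most $\frac1{10}$.

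Now remove the conditioning. The bound $\frac9{20}$ holds at every vertex. By (3), each $t_i$ shows its mark with probability at most $\frac1{16}\cdot\frac1{10}+\frac{15}{16}\cdot\frac13<\pi$.

*Proof of (A2).* Sample $\Sigma$, $h$, $k$ and $M'$ as above. Obtain $M$ from $M'$ by adding each edge $i\notin\Sigma$ with conditional probability $m_i/a_i\le\frac12$. Only $h$ and $k$ can be added.

The vertex $t_h$ has degree three in $H=G'-e'-M'$ with probability at least $1-3\rho>\frac12$. So we can arrange that $h$ is added only in that event, and that $h$ and $k$ are never both added. Then $m(i)=m_i$, and $G-M$ is 3-edge connected by Lemma 2. Finally, $G[S]-M=H-f$ is 2-edge connected, because $f$ is not incident to $t_h$.

*Proof of (A3).* The bound $m(g)\le\rho$ is inherited. The choice of $h$, $k$ and the mode has the same distribution for $K$ and for $M$. Hence $\operatorname{val}(g)$ is the average of its values over these choices. Each of these values is at least $\frac13=q-\varepsilon$.

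If $g$ meets no $t_i$, its value is always at least $q$.

Suppose $g$ meets exactly one $t_i$. By (3), its value is at least $q+11\varepsilon$ with probability at least $\frac1{16}$. Its value can be below $q$ only if $i\notin\Sigma$, or if $\Sigma$ has four edges and $k=i$. This has probability at most

$$a_i+\tfrac{p_0}4+\Delta\le\tfrac25+\tfrac14<\tfrac{11}{16}.$$

So $\operatorname{val}(g)\ge q$.

Suppose finally that $g=t_it_j$. Both $i$ and $j$ belong to $\Sigma$ with probability at least $\max\{\frac15,p_0\}$. In that event, $g$ has value at least $q+11\varepsilon$ in each of two situations:

* $f$ is parallel to $g$, by (4);
* $h\in\{i,j\}$ and $k\notin\{i,j\}$, by (B4).

If $\Sigma$ has two or three edges, one of these always occurs. If it has four, one of them occurs for two of the four choices of $h$. Thus $g$ has value at least $q+11\varepsilon$ with probability at least

$$\max\{\tfrac15,p_0\}-\tfrac{p_0}2-\max\{0,\tfrac1{16}-\tfrac{p_0}4\}\ \ge\ \tfrac7{80}\ >\ \tfrac1{12},$$

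where the minimum is attained at $p_0=\frac15$. Again $\operatorname{val}(g)\ge q$. This completes the induction. ∎

*Proof of Theorems 2 and 1.* Pick a vertex $o$ of $G$, and mark $G$ so that the mark of $o$ fits $V(G)-o$. Let $\Sigma$ have a single class. It misses a uniformly random pair of edges with probability $4q-1$, and a uniformly random single edge otherwise. This state is balanced, and every $a_i$ equals $q$.

Apply Statement 1 with all $m_i=0$. Then $K_1=K^\Sigma$ is a 2-edge connected spanning subgraph of $G$, and every edge $g$ satisfies

$$\Pr[g\notin K_1]+\mu\,m(g)\ge q .$$

Applying Theorem 3 to $G-M$ gives a second such subgraph $K_2$, with

$$\Pr[g\notin K_2]\ge\tfrac3{13}+\tfrac{10}{13}m(g).$$

Let $\lambda=\frac{13}{10}\mu=\frac{13}{594}$. Take $K_1$ with probability $1/(1+\lambda)$, and $K_2$ otherwise. Each edge is omitted with probability at least

$$\frac{q+\frac3{13}\lambda}{1+\lambda}=\frac13+\frac{19}{36420}>\frac13+\frac1{2000}.$$

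Padding gives Theorem 2. For the multigraph $2x$, the expected cost is then $(\frac23-\frac1{2000})\cdot2\,c\cdot x$, which gives Theorem 1. ∎

## 4 Concluding Remarks

The best factor valid for all half-integral points lies between $\frac65$ and $\frac43-\frac1{1000}$. We have not optimized the constants. The main loss is in Case 4, where the small gain of the anchored mode must pay for all edges next to a tight cut.

The recursion branches at every vertex, and we have not turned it into a polynomial-time algorithm. The conjecture of Carr and Ravi that $\frac43$ is valid for all subtour solutions is not settled by this work.

## References

1. A. Alexander, S. Boyd and P. Elliott-Magwood, "On the integrality gap of the 2-edge connected subgraph problem," Report TR-2006-04, SITE, University of Ottawa (2006).
2. S. Boyd, J. Cheriyan, R. Cummings, L. Grout, S. Ibrahimpur, Z. Szigeti and L. Wang, "A 4/3-approximation algorithm for the minimum 2-edge connected multisubgraph problem in the half-integral case," *APPROX/RANDOM* (2020); arXiv:2008.03327.
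3. S. Boyd and P. Legault, "Toward a 6/5 bound for the minimum cost 2-edge connected spanning subgraph," *SIAM J. Discrete Math.* 31, 632–644 (2017).
4. R. Carr and R. Ravi, "A new bound for the 2-edge connected subgraph problem," *IPCO*, LNCS 1412, 112–125 (1998).
5. A. Haddadan and A. Newman, "Efficient constructions of convex combinations for 2-edge-connected subgraphs on fundamental classes," arXiv:1811.09906.
6. A. Haddadan and A. Newman, "Towards improving Christofides algorithm on fundamental classes by gluing convex combinations of tours," arXiv:1907.02120.
7. B. Jin, N. Klein and D. P. Williamson, "A 4/3-approximation algorithm for half-integral cycle cut instances of the TSP," *IPCO* (2023).
8. A. R. Karlin, N. Klein and S. Oveis Gharan, "An improved approximation algorithm for TSP in the half integral case," *STOC* (2020).
9. A. R. Karlin, N. Klein and S. Oveis Gharan, "A (slightly) improved bound on the integrality gap of the subtour LP for TSP," *FOCS* (2022).
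10. P. Legault, "An upper bound of 7n/6 for the minimum size 2EC on cubic 3-edge connected graphs," arXiv:1706.01609.
11. L. A. Wolsey, "Heuristic analysis, linear programming and branch and bound," *Math. Program. Study* 13, 121–134 (1980).
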